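# Bayesian Updating with Prior and Likelihood on Different Partitions: Closed Forms Can Require Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a precise prior be given on $m$ hypotheses, and the likelihood of a logically independent event on a different finite partition. We prove that a closed form for the lower posterior of a disjunction of those hypotheses can require size exponential in $m$. Here a closed form is a formula built either from differentiable functions, minima and maxima, or from arithmetic operations and case distinctions nested to bounded depth. The bound is optimal up to the constant in the exponent. It holds even though, as we also prove, Bayes' theorem for 2-monotone capacities remains exact in this setting.

**Keywords:** Bayesian updating, coherence, 2-monotone capacity, closed form expression, lower bound.

## 1 Introduction

Bayes' theorem combines a prior and a likelihood that refer to the same hypotheses. In practice the two often come from different sources. For instance, prevalences may be recorded for one classification $\mathcal K=\{K_1,\dots,K_m\}$ of diseases, while the probability of a symptom $E$ is known for another classification $\mathcal L=\{H_1,\dots,H_n\}$. The posterior is then not unique, and one looks for its lower envelope.

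Coletti, Petturiti and Vantaggi [7] observe that such a prior induces a belief function on the algebra spanned by $\mathcal L$. They give closed form expressions for the envelopes determined by a 2-monotone prior on that algebra and a likelihood, extending the Bayes' theorem for capacities of [17,18]. Related results cover arbitrary spaces [6,15] and imprecise likelihoods [3]. In these formulas the queries are built from the evidence and from the hypotheses on which the likelihood is assessed. Hence they do not give the posterior of the $K_j$'s, which are the hypotheses the prior was about.

The aim of this paper is to determine whether closed forms extend to such queries. Likelihood values always lie strictly between 0 and 1, so conditioning on null events plays no role.

We first assume that $E$ is logically independent of the hypotheses. We prove that Bayes' theorem for 2-monotone capacities stays exact when the likelihood is known only on a coarser partition (Theorem 1), although the posterior may lose 2-monotonicity. Our main result shows that, nevertheless, the lower posterior need not have a short closed form of either of the two types in Definition 1. This already happens for precise priors near the uniform one, with every hypothesis compatible with at most four members of the other partition (Theorem 2). An upper bound shows that $2^{\Theta(m)}$ is the right order of growth (Theorem 3). Finally, without logical independence, every rational-valued coherent lower probability on a finite algebra arises as a lower posterior from a uniform prior and a constant likelihood (Theorem 4).

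We know of no earlier lower bound on the size of Bayesian updating formulas, but several of our tools come from optimization and complexity theory. Linear and network programs with exponentially many breakpoints go back to [4,14,19]. We use a network version, in the spirit of Zadeh [19], of the Klee–Minty cube, whose large shadows are exhibited in [11]. Deriving lower bounds from breakpoints is Mulmuley's method [13], and we split formulas as Brent does [2]. What we add is the realization of such a program as a Bayesian posterior, with all its breakpoints visible to first order at the uniform prior. This localization allows the bound to cover arbitrary differentiable operations.

## 2 Framework of Reference

All Boolean algebras are finite, and $\langle\cdot\rangle$ denotes the generated algebra. Two events are *compatible* if their conjunction is not $\emptyset$. An event $E$ is *logically independent* of an algebra if both $E$ and $E^c$ are compatible with each of its atoms.

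A capacity $\varphi$ on an algebra $\mathcal B$ is *2-monotone* if $\varphi(A\vee B)+\varphi(A\wedge B)\ge\varphi(A)+\varphi(B)$ for all $A,B\in\mathcal B$. Let $\mathcal P_\varphi$ be the set of probabilities on $\mathcal B$ dominating $\varphi$. We use two properties of the Choquet integral with respect to such a capacity [16]:

- $\oint g\,\mathrm d\varphi=\min_{\pi\in\mathcal P_\varphi}\int g\,\mathrm d\pi$ for every real function $g$ on the atoms of $\mathcal B$;
- the integral is additive on comonotone functions, in particular on two non-decreasing transforms of the same function.

Let $\mathcal L=\{H_1,\dots,H_n\}\subseteq\mathcal B$ be a partition, $E$ an event logically independent of $\langle\mathcal L\rangle$, and $\mathcal A=\langle\mathcal B\cup\{E\}\rangle$. Throughout the paper, a *likelihood function* is an assessment $f_i=f(E|H_i)\in(0,1)$, $i=1,\dots,n$.

The *coherent extensions* of $\{\varphi,f\}$ are the full conditional probabilities $P$ on $\mathcal A$ (see [5]) such that $P(\cdot|\Omega)_{|\mathcal B}\in\mathcal P_\varphi$ and $P(E|H_i)=f_i$ for all $i$. Their envelopes are denoted by $\underline P$ and $\overline P$. The probabilities $P(\cdot|\Omega)$ form exactly the set
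$$\mathcal M=\{Q\text{ probability on }\mathcal A:\ Q_{|\mathcal B}\in\mathcal P_\varphi,\ \ Q(E\wedge H_i)=f_iQ(H_i)\text{ for all }i\}.$$
One inclusion is clear. For the other, fix a probability $R$ that is positive on all atoms and satisfies $R(E|H_i)=f_i$. Any $Q\in\mathcal M$ is then extended by conditioning $Q$ on events of positive $Q$-probability, and $R$ on the remaining ones.

Since $Q(E)\ge\min_i f_i>0$ on $\mathcal M$, the *lower posterior* is
$$\underline P(F|E)=\min_{Q\in\mathcal M}\frac{Q(F\wedge E)}{Q(E)}.\tag{1}$$

A precise prior $p=(p_1,\dots,p_m)$ on another partition $\mathcal K=\{K_1,\dots,K_m\}$ is the special case in which $\mathcal B=\langle\mathcal K\cup\mathcal L\rangle$ and $\varphi$ is the inner measure $\varphi_p(B)=\sum_{K_j\subseteq B}p_j$. This is a belief function [10], the set $\mathcal P_{\varphi_p}$ consists of all extensions of $p$ to $\mathcal B$, and
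$$\oint g\,\mathrm d\varphi_p=\sum_{j=1}^m p_j\min_{K_j}g.\tag{2}$$

To state a lower bound we need to say what a closed form is.

**Definition 1.** *An **expression** is a finite rooted tree whose leaves are real constants or variables $p_j$ and whose inner nodes are operations. Its **size** is the number of leaves.*

*(i) In a **min–max expression**, each operation is a minimum, a maximum, or a differentiable real function defined on an open set. Any number of arguments is allowed.*

*(ii) In an **expression by cases**, each operation is one of $+,-,\times,\div$ (with $u/0=0$) or an **order operation**. An order operation maps $(u_1,\dots,u_k)$ to $\sum_l c_lu_l$, where the coefficients depend only on the signs of the differences $u_l-u_{l'}$. The **nesting depth** is the largest number of order operations on a path from the root to a leaf.*

Order operations include minima, maxima, absolute values, order statistics, Choquet integrals with respect to a fixed capacity, and the clause "if $u\ge v$ then $a$, otherwise $b$". Sums and extrema over finite index sets are written out, so that every term counts. Optimization over a continuum is not an operation, since otherwise (1) would already be a closed form.

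Only the prior is variable. The tree and its constants may depend in any way on the logical relations, the likelihood and the query, which makes a lower bound stronger.

## 3 2-monotone Prior Capacity and Likelihood Function on a Coarser Partition

Here $\mathcal B$ may be strictly larger than $\langle\mathcal L\rangle$, so a query $F\in\mathcal B$ may split the $H_i$'s. For $\sigma\in\mathbb R^n$, let $g_\sigma$ be the function equal to $\sigma_if_i$ on $F\wedge H_i$ and to $-\sigma_i(1-f_i)$ on $F^c\wedge H_i$.

**Theorem 1.** *Let $\varphi$ be a 2-monotone capacity on $\mathcal B$, $E$ an event logically independent of $\mathcal B$, and $f$ a likelihood function on a partition $\mathcal L\subseteq\mathcal B$. For every $F\in\mathcal B$,*
$$\underline P(F|E)=\frac{\underline P(F\wedge E)}{\underline P(F\wedge E)+\overline P(F^c\wedge E)},\tag{3}$$
*where*
$$\underline P(F\wedge E)=\max_{\sigma\in[0,1]^n}\oint g_\sigma\,\mathrm d\varphi,\qquad \overline P(F^c\wedge E)=-\max_{\sigma\in[-1,0]^n}\oint(g_\sigma-\mathbf 1_{F^c})\,\mathrm d\varphi.\tag{4}$$

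*Proof.* For $\pi\in\mathcal P_\varphi$ put
$$\delta_i=f_i\pi(F\wedge H_i)-(1-f_i)\pi(F^c\wedge H_i)=f_i\pi(H_i)-\pi(F^c\wedge H_i),$$
so that $\int g_\sigma\,\mathrm d\pi=\sum_i\sigma_i\delta_i$. Every $Q\in\mathcal M$ extending $\pi$ satisfies $Q(F\wedge E)\ge x(\pi)$ and $Q(F^c\wedge E)\le y(\pi)$, where
$$x(\pi)=\sum_i\max\{\delta_i,0\},\qquad y(\pi)=\pi(F^c)+\sum_i\min\{\delta_i,0\}.$$
By logical independence, a single $Q$ attains both bounds. It is obtained by placing as much as possible of the mass $f_i\pi(H_i)$ of $E\wedge H_i$ inside $F^c$, and the rest inside $F$.

Write $X=\underline P(F\wedge E)$ and $Y=\overline P(F^c\wedge E)$. Then $X=\min x$ and $Y=\max y$ over $\mathcal P_\varphi$. Moreover,
$$x(\pi)=\max_{\sigma\in[0,1]^n}\int g_\sigma\,\mathrm d\pi,\qquad -y(\pi)=\max_{\sigma\in[-1,0]^n}\int(g_\sigma-\mathbf 1_{F^c})\,\mathrm d\pi,$$
so (4) follows from the minimax theorem.

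It remains to find one prior attaining both $X$ and $Y$. We have $x(\pi)-y(\pi)=\max_{\sigma\in[-1,1]^n}\int(g_\sigma-\mathbf 1_{F^c})\,\mathrm d\pi$. By the minimax theorem again, there is $\sigma\in[-1,1]^n$ such that
$$\min(x-y)=\oint\lambda\,\mathrm d\varphi,\qquad\text{with }\lambda=g_\sigma-\mathbf 1_{F^c}.$$
Let $\sigma'_i=\max\{\sigma_i,0\}$ and $\sigma''_i=\min\{\sigma_i,0\}$. Then $\lambda=\lambda'+\lambda''$, where $\lambda'=g_{\sigma'}$ and $\lambda''=g_{\sigma''}-\mathbf 1_{F^c}$. On each $H_i$ there are two cases.

- If $\sigma_i\ge0$, then $\lambda\ge0=\lambda''$ on $F\wedge H_i$, and $\lambda\le-1=\lambda''$ on $F^c\wedge H_i$.
- If $\sigma_i<0$, then $\lambda=\lambda''\in[-1,0]$ on $H_i$.

Hence $\lambda''=\max\{-1,\min\{\lambda,0\}\}$ everywhere, and both $\lambda''$ and $\lambda'=\lambda-\lambda''$ are non-decreasing transforms of $\lambda$. Comonotone additivity and (4) give
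$$\min(x-y)=\oint\lambda'\,\mathrm d\varphi+\oint\lambda''\,\mathrm d\varphi\le X-Y.$$
Since $x\ge X$ and $y\le Y$, a minimizer $\pi$ of $x-y$ has $x(\pi)=X$ and $y(\pi)=Y$. The corresponding $Q$ minimizes $Q(F\wedge E)$ and maximizes $Q(F^c\wedge E)$ at the same time, so it attains (1). □

For $\mathcal B=\langle\mathcal L\rangle$, equation (3) is the formula of [18,7]. For additive $\varphi$, it reduces to the bounds of ecological inference [9,8]. In the first case the lower posterior is again 2-monotone [17,18]. The next example shows that this fails in general. In contrast with Example 1 of [7], the conditioning event has positive lower probability.

*Example 1.* Let $K_1\subseteq H_1$ and $K_4\subseteq H_2$, and let $K_2,K_3$ be compatible with both $H_1$ and $H_2$. Take $p=(4,1,1,4)/10$, $f_1=2/3$ and $f_2=1/3$, with $E$ logically independent of $\langle\mathcal K\cup\mathcal L\rangle$.

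Let $F\in\langle\mathcal K\rangle$ contain $K_4$, and omit $K_1$ and exactly $r$ of $K_2,K_3$. Every extension of $p$ has $\delta_1\le-2r/30$ and $\delta_2\ge(4-2r)/30$. Both are equalities when the mass of each of $K_2,K_3$ is placed in $H_1$ if that event implies $F$, and in $H_2$ otherwise. Thus $X=(4-2r)/30$, $Y=(12+r)/30$ and $\underline P(F|E)=(4-2r)/(16-r)$. It follows that
$$\underline P(K_2\vee K_3\vee K_4|E)+\underline P(K_4|E)=\tfrac14<\tfrac4{15}=\underline P(K_2\vee K_4|E)+\underline P(K_3\vee K_4|E).$$

## 4 Precise Prior and Likelihood Function on Different Partitions

In this section $p$ is a precise prior on $\mathcal K$, and $E$ is logically independent of $\langle\mathcal K\cup\mathcal L\rangle$. For a fixed likelihood and a fixed query $F$, we regard
$$\Pi(p)=\underline P(F|E),\qquad X(p)=\underline P(F\wedge E),\qquad Y(p)=\overline P(F^c\wedge E)$$
as functions of $p$. By Theorem 1, $\Pi=X/(X+Y)$.

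If $F\in\langle\mathcal L\rangle$, then $X$ and $Y$ are Choquet integrals of fixed functions [7]. By (2) they are linear in $p$, so $\Pi$ has an expression of size $O(m)$.

From now on let $F\in\langle\mathcal K\rangle$. Put $J=\{j:K_j\subseteq F\}$, and write $j\sim i$ when $K_j$ and $H_i$ are compatible. Let $D$ be the polyhedron of all $z\in[0,\infty)^m$ such that
$$z_k\le f_i\quad(k\in J,\ k\sim i),\qquad (1-f_i)z_k\le f_iz_j\quad(k\in J,\ j\notin J,\ k\sim i,\ j\sim i).\tag{5}$$

**Lemma 1.** *For every prior $p$,*
$$X(p)=\max_{z\in D}\Big(\sum_{k\in J}p_kz_k-\sum_{j\notin J}p_jz_j\Big),\tag{6}$$
*and the maximum is attained at a vertex of $D$.*

*Proof.* By (2) and (4), $X(p)$ is the maximum of the objective in (6) over the points $z(\sigma)$, $\sigma\in[0,1]^n$, defined by
$$z_k(\sigma)=\min_{i:\,k\sim i}\sigma_if_i\quad(k\in J),\qquad z_j(\sigma)=\max_{i:\,j\sim i}\sigma_i(1-f_i)\quad(j\notin J).$$
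These points lie in $D$. Conversely, given $z\in D$, put $\sigma_i=\max\{z_k/f_i:k\in J,\ k\sim i\}$, with $\max\emptyset=0$. By (5) we have $\sigma\in[0,1]^n$, $z_k(\sigma)\ge z_k$ for $k\in J$, and $z_j(\sigma)\le z_j$ for $j\notin J$. This proves (6). The last claim holds because $D$ contains no line. □

Note that $Y(p)=p(F^c)-\underline P(F^c\wedge E^c)$, and Lemma 1 applies to the last term with $F^c,E^c,1-f$ in place of $F,E,f$. Hence $X$ is convex, $Y$ is concave, and both are piecewise linear. Also $Y(p)>0$ whenever $p(F^c)>0$, since $y(\pi)=\sum_i\min\{f_i\pi(H_i),\pi(F^c\wedge H_i)\}$.

The next lemma limits what a small expression can do along a line. A *breakpoint* of a function of one variable is a point where its one-sided derivatives differ.

**Lemma 2.** *Consider a tree with at most $s$ leaves, each an affine function of $t$ on a compact interval $T$.*

*(i) If the operations are sums, minima and maxima, then the resulting function has at most $s^5$ affine pieces.*

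*(ii) If the operations are those of Definition 1(ii), the nesting depth is at most $d$, and the resulting function is continuous, then it has fewer than $s^{3d}$ breakpoints.*

*Proof.* *(i)* We may assume that the tree is binary with exactly $s$ leaves. We use induction, the case $s=1$ being clear. For $s\ge2$, descending from the root always into the larger subtree, we find a subtree $u$ with $\theta s$ leaves, where $3/8<\theta\le3/4$.

The root is obtained from $u$ by successive operations $v\mapsto v+g$, $v\mapsto\min\{v,g\}$ or $v\mapsto\max\{v,g\}$. The $g$'s are disjoint subtrees with $(1-\theta)s$ leaves in total. The result can be written as
$$\max\{L,\min\{u+C,U\}\},\qquad L\le U.$$
Indeed, start from $(L,C,U)=(-\infty,0,+\infty)$, apply each operation to both $L$ and $U$, and add $g$ to $C$ when the operation is a sum.

Each of $L,C,U$ is a constant, possibly infinite, or is given by a tree of the same kind with at most $(1-\theta)s$ leaves. On an interval where none of $u,L,C,U$ has a breakpoint, the root has at most three pieces. So the total number of pieces is at most $3(\theta^5+3(1-\theta)^5)s^5$. The coefficient is convex in $\theta$ and less than 1 at both $3/8$ and $3/4$, which completes the induction.

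*(ii)* The *level* of a node is the nesting depth of its subtree. We claim that $T$ splits into at most $s^{3k}$ intervals with the following property: on each of them, every node of level at most $k$ agrees, outside a finite set, with a quotient of polynomials whose degrees are at most its number of leaves. Arithmetic operations and linear combinations with constant coefficients preserve this property. In particular, the claim holds for $k=0$.

Assume the claim for $k$. The order nodes of level $k+1$ have disjoint subtrees, so together they have at most $s$ arguments. On each current interval, the difference of two such arguments agrees with a rational function that is either zero or has at most $2s$ zeros and poles. Cutting at these points gives at most $2s\binom s2+1\le s^3$ subintervals. On each of them the coefficients of the order nodes are constant outside a finite set, so the claim holds for $k+1$.

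Finally, a continuous function that agrees with a rational function outside a finite subset of an open interval is differentiable there. Taking $k=d$ concludes the proof. □

We can now prove the main result.

**Theorem 2.** *For every $N\ge1$ there are partitions $\mathcal K,\mathcal L$ with $m=4N+2$ and $n=6N+2$, an event $E$ logically independent of $\langle\mathcal K\cup\mathcal L\rangle$, a likelihood function and a query $F\in\langle\mathcal K\rangle$ with the following property. If an expression of size $s$ equals $\underline P(F|E)$ for all priors in some neighbourhood of the uniform prior, then:*

*(i) $s\ge2^{N/5}$, if it is a min–max expression;*

*(ii) $s\ge2^{N/(3d)}$, if it is an expression by cases of nesting depth at most $d$, where $d\ge1$.*

*Moreover, each $H_i$ is compatible with at most two $K_j$'s, each $K_j$ is compatible with at most four $H_i$'s, and the $f_i$'s are rationals in $[1/3,2/3]$ with $O(N)$ digits.*

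*Proof.* **Step 1: a linear program with many breakpoints.** Let $V=\{o,\alpha_1,\beta_1,\dots,\alpha_N,\beta_N\}$ and $\alpha_0=\beta_0=o$. For $k=1,\dots,N$ and $v\in\{\alpha_k,\beta_k\}$, take an arc $(\beta_{k-1},v)$ of length $0$ and an arc $(v,\alpha_{k-1})$ of length $2^{k-1}$. Add a loop $(v,v)$ of length $0$ at every $v\in V$. There are $6N+1$ arcs, loops included, and we denote their lengths by $\ell_{vw}$. Put
$$\Xi=\{\xi\in\mathbb R^V:\ \xi_o=0,\ \ \xi_v\le\xi_w+\ell_{vw}\text{ for every arc }(v,w)\}.$$
The arcs of length $0$ force $\xi\ge0$.

Let $\Delta_k=\xi_{\alpha_k}-\xi_{\beta_k}$, so that $\Delta_0=0$. Given the earlier coordinates, $\xi_{\alpha_k}$ and $\xi_{\beta_k}$ range independently over an interval of length $\Delta_{k-1}+2^{k-1}$. This length is positive, because by induction $|\Delta_{k-1}|\le2^{k-1}-1$. Therefore $(\Delta_1,\dots,\Delta_N)$ ranges exactly over the Klee–Minty cube [12]
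$$|\Delta_k|\le\Delta_{k-1}+2^{k-1},\qquad k=1,\dots,N.$$

For $t\in T=[-2^N,2^N]$, define $c(t)\in\mathbb R^V$ by
$$c(t)\cdot\xi=t\Delta_N-\sum_{k=1}^{N-1}2^k\Delta_k .$$
Its coordinates are affine in $t$ and sum to zero. Let $h_N(t)=\max_{\xi\in\Xi}c(t)\cdot\xi$. Maximizing first over $\Delta_N$ gives
$$h_1(t)=|t|,\qquad h_N(t)=2^{N-1}|t|+h_{N-1}(|t|-2^{N-1}).\tag{7}$$
By induction, $0\le h_N\le4^N$ on $T$, and on the consecutive subintervals of $T$ of length 2 the slopes of $h_N$ are the consecutive odd integers from $1-2^N$ to $2^N-1$. Hence
$$h_N(t-1)-2h_N(t)+h_N(t+1)=2\quad\text{for every even integer }t\text{ with }|t|<2^N.\tag{8}$$

**Step 2: a perturbation.** Let $\varepsilon=8^{-N-1}$ and $\kappa=\prod_{k=1}^N(1+\varepsilon2^{k-1})$, so that $\kappa\le\exp(\varepsilon2^N)\le1+4^{-N-1}$. For $a\in\mathbb R^V$ consider the homogeneous system
$$a_v\le(1+\varepsilon\ell_{vw})\,a_w\quad\text{for every arc }(v,w).\tag{9}$$
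Following the arcs from $o$ to $v$ along the $\beta_k$'s, and from $v$ to $o$ along the $\alpha_k$'s, we see that (9) implies
$$a_o\le a_v\le\kappa a_o\quad\text{for every }v\in V.\tag{10}$$

Let $\Xi'$ be the polytope of all $\xi$ such that $\xi_o=0$ and $a=\mathbf 1+\varepsilon\xi$ satisfies (9). Its constraints read $\xi_v\le\xi_w+\ell_{vw}(1+\varepsilon\xi_w)$. Since $\xi\ge0$ on $\Xi$, and by (10), we have $\Xi\subseteq\Xi'\subseteq\kappa\Xi$. So the piecewise affine function $h(t)=\max_{\xi\in\Xi'}c(t)\cdot\xi$ satisfies
$$h_N\le h\le\kappa h_N\le h_N+\tfrac14.$$
The second differences in (8) thus remain positive for $h$. Consequently $h$ has a breakpoint in each of the corresponding open intervals $(t-1,t+1)$. These are disjoint, so $h$ has at least $2^N-1$ breakpoints in $T$.

**Step 3: the Bayesian model.** Take
$$\mathcal K=\{A_v,B_v:v\in V\},\qquad\mathcal L=\{H_*\}\cup\{H_{vw}:(v,w)\text{ an arc}\},\qquad F=\bigvee_{v\in V}A_v.$$
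Let $H_{vw}$ be compatible exactly with $A_v$ and $B_w$, and $H_*$ only with $A_o$. These relations are realized by taking the compatible pairs as the atoms of $\mathcal B$ and splitting each of them in two by $E$. Set
$$f(E|H_*)=\frac13,\qquad f(E|H_{vw})=\frac{1+\varepsilon\ell_{vw}}{2+\varepsilon\ell_{vw}}.$$
Every vertex has at most four incoming and four outgoing arcs, and $o$ has three outgoing arcs. The last sentence of the theorem follows.

Write $a_v,b_v$ for the coordinates of $z$ corresponding to $A_v,B_v$. The polyhedron $D$ consists of all $(a,b)\ge0$ such that
$$a_o\le\tfrac13,\qquad a_v\le\tfrac12\ \ (v\in V),\qquad a_v\le(1+\varepsilon\ell_{vw})\,b_w\ \text{ for every arc }(v,w).$$
The loops give $a\le b$. Let $D_0$ be the face of $D$ on which $a=b$. On this face (9) holds, and the bounds $a_v\le1/2$ are redundant by (10). Hence the vectors $a$ occurring in $D_0$ are exactly
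$$\eta(\mathbf 1+\varepsilon\xi),\qquad 0\le\eta\le\tfrac13,\ \ \xi\in\Xi'.$$

For small $\tau\ge0$ and $t\in T$, define the prior $p^{\tau,t}$ by
$$p^{\tau,t}(A_v)=\frac1m+\tau c_v(t),\qquad p^{\tau,t}(B_v)=\frac1m.$$
For $\tau=0$ this is the uniform prior $p^0$. The objective in (6) becomes $\frac1m\sum_v(a_v-b_v)+\tau\,c(t)\cdot a$. It vanishes at the origin. If $\tau$ is small enough, uniformly in $t\in T$, it is negative at each of the finitely many vertices of $D$ outside $D_0$. The maximum is then attained on $D_0$. Since $c(t)\cdot\mathbf 1=0$ and $h\ge0$, we obtain
$$X(p^{\tau,t})=\frac{\tau\varepsilon}{3}\,h(t)\qquad\text{for all }t\in T\text{ and all small }\tau\ge0.\tag{11}$$

**Step 4: proof of (i).** By (11) and Theorem 1, $\Pi(p^0)=0$ and
$$\lim_{\tau\downarrow0}\frac{\Pi(p^{\tau,t})-\Pi(p^0)}{\tau}=\frac{\varepsilon}{3Y(p^0)}\,h(t).\tag{12}$$
Take a min–max expression of size $s$ for $\Pi$ near $p^0$. Going up from the leaves, every node has a right derivative at $\tau=0$ along $\tau\mapsto p^{\tau,t}$, obtained as follows.

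- At a leaf, it is an affine function of $t$.
- At a differentiable node, it is a linear combination of the derivatives of the arguments. The coefficients are determined at $p^0$, so they do not depend on $t$.
- At a minimum or maximum node, it is the minimum or maximum of the derivatives of those arguments that attain the extremum at $p^0$. This set of arguments does not depend on $t$.

Push all scalar factors down to the leaves, exchanging minima and maxima when a factor is negative. This represents (12) by a tree as in Lemma 2(i), with at most $s$ leaves. Since $h$ has at least $2^N$ pieces, $s^5\ge2^N$.

**Step 5: proof of (ii).** Fix $\tau>0$ so small that (11) holds and the segment $\{p^{\tau,t}:t\in T\}$ lies in the given neighbourhood. Along this segment $X$ is convex and non-negative, while $Y$ is concave and positive. Denote by $[\,\cdot\,]$ the right derivative in $t$ minus the left one. At each breakpoint of $h$ we have $[X]>0$ and $[Y]\le0$, so
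$$[\Pi]=\frac{Y\,[X]-X\,[Y]}{(X+Y)^2}>0.$$
Thus the continuous function $t\mapsto\Pi(p^{\tau,t})$ has at least $2^N-1$ breakpoints. Lemma 2(ii) gives $s^{3d}\ge2^N$. □

In particular, no fixed formula made of arithmetic operations, case distinctions, and sums, products, minima and maxima over index sets of polynomial size can give the lower posterior for all pairs of partitions. Indeed, such a formula unfolds into expressions by cases of polynomial size and bounded nesting depth.

Theorem 2 concerns formulas and not algorithms. By Lemma 1, $\Pi(p)$ is computed by solving two linear programs. We claim no exponential bound for recursive procedures of unbounded depth, of which (7) is an example.

The next theorem shows that exponential size always suffices, however large $\mathcal L$ is. Its proof adapts the idea of identifying the vertices of a dual transportation polyhedron by the degrees of spanning trees [1].

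**Theorem 3.** *Let $E$ be logically independent of $\langle\mathcal K\cup\mathcal L\rangle$. For every likelihood function and every $F\in\langle\mathcal K\rangle$, there is an expression of size $O(m5^m)$ that equals $\underline P(F|E)$ for all priors. It uses only arithmetic operations and maxima, and has nesting depth at most one.*

*Proof.* We have $\Pi=X/(X+p(F^c)-\underline P(F^c\wedge E^c))$, with positive denominator. By Lemma 1, applied to both lower probabilities, it is enough to show that a polyhedron of the form $D$ has at most $5^m$ vertices.

Let $z$ be a vertex with support $S\ne\emptyset$. Form a graph on $S\cup\{0\}$ from the constraints (5) that involve only indices in $S$ and are tight at $z$. A constraint $z_k\le f_i$ joins $k$ to $0$, and a constraint $z_k/z_j\le f_i/(1-f_i)$ joins $k$ to $j$. This graph is connected. Otherwise, the coordinates in a component not containing $0$ could all be multiplied by any factor close to 1 without leaving $D$, and $z$ would not be a vertex.

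Choose a spanning tree, and let $e_j$ be the degree of $j$ in it. The product of the left-hand sides of its constraints is
$$\prod_{k\in S\cap J}z_k^{e_k}\prod_{j\in S\setminus J}z_j^{-e_j}.$$
Among the points of $D$ with support $S$, this product is maximal exactly when all the tree constraints are tight, that is, only at the given vertex. So the vertex is determined by $S$ and $(e_j)_{j\in S}$.

The $e_j$'s are positive integers with sum at most $2|S|$, which leaves at most $\binom{2|S|}{|S|}\le4^{|S|}$ choices. Summing over all $S$, including $S=\emptyset$, gives $5^m$. □

Thus the bounds of Theorem 2 are optimal up to the constant in the exponent, both for min–max expressions and for expressions by cases of any fixed nesting depth $d\ge1$.

## 5 Logically Dependent Evidence

We finally allow logical relations between $E$ and $\mathcal K$, while $E$ remains logically independent of $\langle\mathcal L\rangle$. Then even equation (3) can fail, and it can do so for a query in $\langle\mathcal L\rangle$.

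*Example 2.* Let $\mathcal K=\{K_1,K_2\}$ and $\mathcal L=\{H_1,H_2,H_3\}$, with $H_1\subseteq K_1$, $H_2\subseteq K_2$ and $E\wedge H_3=K_1\wedge H_3$. Take $p=(1/4,3/4)$, $f=(1/2,1/2,1/4)$ and $F=H_2\vee H_3$. The elements of $\mathcal M$ are parametrized by $t=Q(H_3)\in[0,1]$, with $Q(F\wedge E)=(3-t)/8$ and $Q(F^c\wedge E)=(1-t)/8$. Hence $\underline P(F|E)=3/4$, whereas the right-hand side of (3) equals $2/3$.

In fact, in this setting lower posteriors can be arbitrary rational-valued coherent lower probabilities.

**Theorem 4.** *Let $\mathcal Q\subseteq\mathbb R^l$ be the convex hull of probability vectors $q_1,\dots,q_r$ with rational entries. There are partitions $\mathcal K,\mathcal L$, an event $E\in\langle\mathcal K\rangle$ logically independent of $\langle\mathcal L\rangle$, and pairwise incompatible and exhaustive events $C_1,\dots,C_l\in\langle\mathcal L\rangle$ with the following property. For the uniform prior on $\mathcal K$ and the constant likelihood $1/2$ on $\mathcal L$, the coherent values of $(P(C_1|E),\dots,P(C_l|E))$ form exactly the set $\mathcal Q$.*

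*Proof.* Let $k$ be a common denominator of all the entries. For $a=1,\dots,r$, choose a map $\gamma_a:\mathbb Z_k\to\{1,\dots,l\}$ taking each value $j$ exactly $kq_a(j)$ times. Let $G=\mathbb Z_k^r$, with unit vectors $u_1,\dots,u_r$.

Take as atoms the triples $(x,a,e)\in G\times\{1,\dots,r\}\times\{0,1\}$, and let $E$ be the event $e=1$. Define the two partitions by
$$H_{x,a}=\{(x,a,0),(x,a,1)\},$$
$$K_{x,0}=\{(x,a,0):1\le a\le r\},\qquad K_{x,1}=\{(x-u_a,a,1):1\le a\le r\},$$
and put $C_j=\bigvee\{H_{x,a}:\gamma_a(x_a)=j\}$.

A probability $Q$ satisfies the likelihood constraints if and only if it gives the same mass, say $\omega(x,a)/2$, to the two atoms of each $H_{x,a}$. In that case $Q(H_{x,a}|E)=\omega(x,a)$. It also extends the uniform prior if and only if
$$\sum_b\omega(x,b)=\sum_b\omega(x-u_b,b)=k^{-r}\qquad\text{for every }x\in G.\tag{13}$$

Fix $a$ and $i\in\mathbb Z_k$, and sum the first equality in (13) over all $x$ with $x_a=i$. The terms with $b\ne a$ cancel, because translation by $u_b$ preserves the range of summation. What remains is
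$$\sum_{x:\,x_a=i}\omega(x,a)=\sum_{x:\,x_a=i-1}\omega(x,a).$$
So this sum does not depend on $i$, and we call it $t_a/k$. The $t_a$'s are non-negative and sum to 1, and $Q(C_j|E)=\sum_at_aq_a(j)$. Every coherent posterior therefore lies in $\mathcal Q$.

Conversely, for any convex weights $t_a$, the choice $\omega(x,a)=t_ak^{-r}$ satisfies (13) and yields the point $\sum_at_aq_a$. □

A rational-valued coherent lower probability on a finite algebra is the lower envelope of the probabilities dominating it, and these form a polytope with rational vertices. By Theorem 4, it can be represented as a lower posterior. This is a counterpart of the representation of belief functions as inner measures [10]: a prior on different hypotheses generates the belief functions, while adding the likelihood of a single event generates every rational-valued coherent lower probability.

Note that a constant likelihood leaves any belief function on $\langle\mathcal L\rangle$ unchanged. Hence, when $E$ is logically related to $\mathcal K$, replacing the prior by its belief function on $\langle\mathcal L\rangle$ before updating can lose information, even about the $H_i$'s.

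## References

1. Balinski, M.L., Russakoff, A.: Faces of dual transportation polyhedra. Math. Prog. Study 22, 1–8 (1984)
2. Brent, R.P.: The parallel evaluation of general arithmetic expressions. J. ACM 21(2), 201–206 (1974)
3. Caprio, M., Sale, Y., Hüllermeier, E., Lee, I.: A novel Bayes' theorem for upper probabilities. arXiv:2307.06831 (2023)
4. Carstensen, P.J.: Complexity of some parametric integer and network programming problems. Math. Prog. 26, 64–75 (1983)
5. Coletti, G., Scozzafava, R.: Probabilistic Logic in a Coherent Setting. Kluwer, Dordrecht (2002)
6. Coletti, G., Petturiti, D., Vantaggi, B.: Bayesian inference: the role of coherence to deal with a prior belief function. Stat. Meth. and App. 23(4), 519–545 (2014)
7. Coletti, G., Petturiti, D., Vantaggi, B.: Bayesian updating under incomplete or imprecise information in finite spaces. In: Grzegorzewski, P., et al. (eds.) Strengthening Links between Data Analysis and Soft Computing. AISC, vol. 315. Springer (2015)
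8. Cross, P.J., Manski, C.F.: Regressions, short and long. Econometrica 70(1), 357–368 (2002)
9. Duncan, O.D., Davis, B.: An alternative to ecological correlation. Am. Sociol. Rev. 18(6), 665–666 (1953)
10. Fagin, R., Halpern, J.Y.: Uncertainty, belief, and probability. Comp. Int. 7(3), 160–173 (1991)
11. Gärtner, B., Helbling, C., Ota, Y., Takahashi, T.: Large shadows from sparse inequalities. arXiv:1308.2495 (2013)
12. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Shisha, O. (ed.) Inequalities III, pp. 159–175. Academic Press, New York (1972)
13. Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. 28(4), 1460–1509 (1999)
14. Murty, K.G.: Computational complexity of parametric linear programming. Math. Prog. 19, 213–219 (1980)
15. Petturiti, D., Vantaggi, B.: Envelopes of conditional probabilities extending a strategy and a prior probability. Int. J. of Approx. Reas. 81, 160–182 (2017)
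16. Schmeidler, D.: Integral representation without additivity. Proc. of the Am. Math. Soc. 97(2), 255–261 (1986)
17. Walley, P.: Coherent lower (and upper) probabilities. Tech. Rep. 22, Department of Statistics, University of Warwick (1981)
18. Wasserman, L.A., Kadane, J.B.: Bayes' theorem for Choquet capacities. Ann. of Stat. 18(3), 1328–1339 (1990)
19. Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms. Math. Prog. 5, 255–266 (1973)
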